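# When Two Leaders Do Not Wait: The Exact Worst-Case Threshold for the Latency Game

Claude

*Autonomous unpublished manuscript*

## Abstract

The 2-Prop mechanism of Rasheed, Desai and Gujar discourages late blocks by letting two proposers compete for first-arrival votes. Its authors prove that prompt proposal is a Nash equilibrium under three conditions: the proposers share one unimodal latency density, this density is supported before the attestation deadline, and block value grows linearly by a fraction $c\le1$ up to that deadline.

We keep their model, in which latencies are independent and attestors follow the protocol, but allow two different unimodal densities that may extend past the deadline. For every committee size, quorum, pair of positive on-time probabilities and positive overlap between the densities, we determine the largest $c$ for which prompt proposal is an equilibrium in all networks with those parameters. In the original setting this threshold is $4$. Under an explicit stronger bound on $c$, prompt proposal is also the only coarse correlated equilibrium, and hence the only Nash equilibrium. In the original setting that bound is $c\le2$, and it is sharp for coarse correlated equilibria.

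## 1 Introduction

**Timing Games and Competing Proposers.** A proposer who publishes late collects additional fees and maximal extractable value (MEV), at the expense of the next proposer and at some risk to the slot [2, 3]. The 2-Prop mechanism [1] counters this with two proposers per slot. If both blocks reach a quorum, one is confirmed at random, and its value is divided according to how many attestors saw each block first. The choice of delays is called the *Latency Game*.

Let a delay $\delta$ multiply the block value by $1+c\delta/\tau_1$, where $\tau_1$ is the attestation deadline. Theorem 1 of [1] states that zero delay is a Nash equilibrium (NE) when $c\le1$ and both proposers have the same unimodal latency density, supported in $[0,\tau_1]$. We call this network setting the *baseline setting*.

**Why a Stronger Guarantee Is Needed.** Proposers differ in connectivity, and even a prompt block can miss some attestors. The baseline setting excludes both effects, and [1] examines them numerically for selected Gamma densities. The theorem also leaves open how much MEV growth the mechanism tolerates, and whether there are other equilibria in which proposers wait.

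**Challenges.** If blocks can arrive late, part of a proposer's reward is uncontested, and the best deviation may be a jump almost to the deadline. A derivative at zero therefore cannot decide equilibrium. If the densities differ, the faster proposer also has a lead that it can spend on waiting.

**Our Approach.** We reduce the effect of the committee, the quorum and the late arrivals to one number $\zeta\ge0$. We measure the similarity of the proposers by the overlap $\omega$ of their on-time latency densities. The main step is an inequality for two unimodal densities, which bounds the votes lost to a delay in terms of $\omega$ and the votes retained.

**Contributions.** We assume throughout that the on-time probabilities and $\omega$ are positive.

(i) Zero delay is an NE for all pairs of unimodal densities with given parameters if and only if
$$c\le\frac{2\omega^2}{\zeta+\max\{\zeta,\;1-\omega^2/2\}}$$
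(Theorem 1). In the baseline setting, this replaces $c\le1$ by the optimal condition $c\le4$.

(ii) For unimodal densities and a stronger bound on $c$, zero delay is the unique coarse correlated equilibrium (Theorem 2). This holds for all baseline densities if and only if $c\le2$ (Corollary 1).

(iii) For log-concave densities, we give a sufficient condition for an individual network. It is also necessary when prompt blocks always arrive on time and the quorum is not unanimous (Proposition 1).

(iv) We give a guarantee without unimodality. For identical densities supported in $[0,\tau_1]$, the exact threshold is then $2$ (Proposition 2).

**Organization of the paper.** Section 2 fixes the model and Section 3 defines the parameters. Section 4 contains the equilibrium results, and Section 5 treats multimodal latency and repeated play. Sections 6 and 7 cover related work and open questions. The longer proofs are in the appendices.

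## 2 The Model and Preliminaries

### 2.1 The Mechanism

We use the model of [1], scaled so that $\tau_1=1$ and a prompt block has value $1$. There are two proposers $P_0,P_1$, there are $n$ attestors, and the quorum is $\mathsf K\in\{1,\dots,n\}$. Write $i^+=1-i$.

Proposer $P_i$ publishes block $B_i$ at a time $\delta_i\in[0,1]$. The block is worth $1+v(\delta_i)$, where $v$ is nondecreasing and
$$0\le v(\delta)\le c\,\delta,\qquad c>0.$$
Our sufficient conditions hold for every such $v$. All necessity and sharpness statements concern the linear valuation $v(\delta)=c\delta$ used in [1].

An attestor attests to every block that it receives by time $1$, and votes for the first of them. A block *qualifies* if it has at least $\mathsf K$ attestations. Let $Y_i$ be the number of votes for $B_i$. Averaged over the random choice of the confirmed block, the reward of $P_i$ is
$$
\begin{cases}
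\dfrac{Y_i}{Y_0+Y_1}\Big(1+\dfrac{v(\delta_0)+v(\delta_1)}2\Big)&\text{if both blocks qualify},\\[2mm]
1+v(\delta_i)&\text{if only }B_i\text{ qualifies},\\
0&\text{otherwise}.
\end{cases}
$$
Its expectation is the utility $U_i(\delta_0,\delta_1)$ in the Latency Game $\Gamma^{\mathscr L}$.

### 2.2 Network Model

Block $B_i$ reaches attestor $j$ at time $\delta_i+T_{ij}$. The $T_{ij}$ are independent, and $T_{ij}$ has density $f_i$ on $[0,\infty)$. A nonnegative function $f$ is *unimodal* if $f(y)\ge\min\{f(x),f(z)\}$ whenever $x\le y\le z$. The minimum of two unimodal functions is unimodal. For an interval $I$, we write $f(I)=\int_If$.

The *on-time probability* of $P_i$ is $q_i=f_i([0,1])$, and we assume $q_i>0$. The *on-time density* $h_i$ equals $f_i/q_i$ on $[0,1]$ and vanishes elsewhere. Let $M_i(\delta)$ be the probability that $B_i$ qualifies when published at time $\delta$. It is nonincreasing in $\delta$, and we write
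$$M_i=M_i(0)=\Pr[\mathrm{Bin}(n,q_i)\ge\mathsf K].$$
In the baseline setting, $f_0=f_1$ is unimodal and $q_0=q_1=1$. We do not need the lower bound on the $L^2$ norm of $f_i$ assumed in [1].

### 2.3 Game Theory

**Definition 1 (Coarse correlated equilibrium [8]).** A distribution over profiles $(\delta_0,\delta_1)$ is a *coarse correlated equilibrium* (CCE) if, for every $d\in[0,1]$,
$$\mathbb E\,U_0(\delta_0,\delta_1)\ge\mathbb E\,U_0(d,\delta_1)\quad\text{and}\quad\mathbb E\,U_1(\delta_0,\delta_1)\ge\mathbb E\,U_1(\delta_0,d).$$

A profile is an NE exactly when its point mass is a CCE. Every mixed NE and every correlated equilibrium is a CCE.

## 3 Our Approach

### 3.1 Two Network Parameters

**Overlap.** Let
$$\omega=\int_0^1\min\{h_0,h_1\},\qquad\bar\pi=1-\frac{\omega^2}2 .$$
Thus $1-\omega$ is the total variation distance between the on-time densities. We assume $\omega>0$.

**Uncontested Reward.** Let $A_i=\{j:T_{ij}\le1\}$, and let $Q$ be the event that $|A_0|,|A_1|\ge\mathsf K$. Define
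$$\theta=\mathbb E\Big[\frac{|A_0\cap A_1|}{|A_0\cup A_1|}\,\Big|\,Q\Big]\in(0,1],\qquad \xi_i=\mathbb E\Big[\frac{|A_i\setminus A_{i^+}|}{|A_0\cup A_1|}\,\Big|\,Q\Big],$$
$$\zeta_i=\frac1\theta\Big(\xi_i+2\,\frac{1-M_{i^+}}{M_{i^+}}\Big),\qquad\zeta=\max\{\zeta_0,\zeta_1\}.$$
The two terms of $\zeta_i$ account for attestors that the rival misses and for slots in which the rival fails to qualify.

These quantities are given by finite sums and depend only on $n,\mathsf K,q_0,q_1$. If $q_0=q_1=1$, then $\theta=1$ and $\zeta=0$. Our thresholds are values of the decreasing function
$$C_\omega(z)=\frac{2\omega^2}{z+\max\{z,\bar\pi\}},\qquad z\ge0.$$

### 3.2 Votes Lost and Votes Retained

Let $X\sim h_i$ and $X'\sim h_{i^+}$ be independent, and set
$$G_i(\delta)=\Pr[0<X'-X\le\delta],\qquad p_i(\delta)=\Pr[X'-X>\delta],\qquad\pi_i=p_i(0).$$
Consider an attestor that both prompt blocks would reach on time. If $P_i$ alone delays by $\delta$, it forfeits this attestor's vote with probability $G_i(\delta)$, and it still wins the vote with probability $p_i(\delta)$. Note that $G_i(\delta)+p_i(\delta)=\pi_i$.

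The losses from unilateral delay are
$$L_0(\delta)=U_0(0,0)-U_0(\delta,0),\qquad L_1(\delta)=U_1(0,0)-U_1(0,\delta).$$

## 4 Analysis of the Latency Game

### 4.1 Basic Results

**Lemma 1.** *Let $g$ be unimodal and integrable on $[0,\ell]$, and let $0<\delta\le\ell$.*

*(a) On $[0,\ell-\delta]$, the function $x\mapsto g([x,x+\delta])$ attains its minimum at an endpoint.*

*(b) We have*
$$\iint_{0<y-x\le\delta}g(x)g(y)\,dx\,dy\ \ge\ \frac{\delta}{\ell+\delta}\,g([0,\ell])^2 .$$

*Proof.* There are no $x<x'$ with both $g(x+\delta)<g(x)$ and $g(x')<g(x'+\delta)$. Otherwise one of the points $x+\delta,x'\in[x,x'+\delta]$ would have a value below both $g(x)$ and $g(x'+\delta)$.

Hence there is $m\in[0,\ell-\delta]$ such that $g(x+\delta)-g(x)$ is nonnegative for $x<m$ and nonpositive for $x>m$. This difference is almost everywhere the derivative of $g([x,x+\delta])$, which proves (a).

By unimodality, $g([x,x+\delta])\ge\delta g(x)$ for $x<m$, and $g([y-\delta,y])\ge\delta g(y)$ for $y>m+\delta$. Put $I=[m,m+\delta]$ and $O=[0,\ell]\setminus I$. Among pairs with $0<y-x\le\delta$, the three conditions $x<m$, $y>m+\delta$ and $x,y\in I$ are mutually exclusive. The double integral is therefore at least $\frac12g(I)^2+\delta\int_Og^2$. By Cauchy–Schwarz,
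$$\Big(g(I)+\int_Og\Big)^2\le\Big(2+\frac{\ell-\delta}\delta\Big)\Big(\frac{g(I)^2}2+\delta\int_Og^2\Big),$$
which gives (b). ∎

The next lemma is the central inequality of the paper.

**Lemma 2.** *For any densities, $\pi_i\le\bar\pi$. If $h_0,h_1$ are unimodal, then for $0<\delta\le1$,*
$$G_i(\delta)\ \ge\ \frac{\omega^2\delta}2\Big(1+\frac{p_i(\delta)}{\bar\pi}\Big).\tag{1}$$

*Proof Intuition.* For $\omega=1$, this is Lemma 1(b). In general, we split each density into the common part $\min\{h_0,h_1\}$ and a remainder. If the common part has substantial mass in every window of length $\delta$, the remainders also contribute lost votes. Otherwise the common part is more concentrated and contributes more by itself. Delays above $1/2$ need a separate argument.

The full proof is in Appendix A.1.

### 4.2 Utility Computation

**Lemma 3.** *For any densities $f_0,f_1$ and any $\delta\in[0,1]$,*
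$$L_i(\delta)\ \ge\ M_0M_1\theta\Big[G_i(\delta)-\frac{v(\delta)}2\big(p_i(\delta)+\zeta_i\big)\Big].\tag{2}$$
*Equality holds if $h_i([1-\delta,1])=0$.*

*Proof.* Let $P_i$ delay by $\delta$ against a prompt rival, and condition on $A_0,A_1$. If $|A_i|<\mathsf K$, then $P_i$ earns nothing. If $|A_i|\ge\mathsf K>|A_{i^+}|$, it earns at most $1+v(\delta)$.

On $Q$, let $x$ count the attestors in $A_i\setminus A_{i^+}$ that still receive $B_i$ on time. Let $w$ count those in $A_0\cap A_1$ with $T_{ij}+\delta<T_{i^+j}$. The vote share of $P_i$ is
$$\frac{x+w}{x+|A_{i^+}|}\le\frac{|A_i\setminus A_{i^+}|+w}{|A_0\cup A_1|},$$
since $w\le|A_{i^+}|$ makes the left side nondecreasing in $x$. The conditional mean of $w$ is $|A_0\cap A_1|\,p_i(\delta)$. The utility of $P_i$ is therefore at most
$$M_0M_1\big(\xi_i+\theta p_i(\delta)\big)\Big(1+\frac{v(\delta)}2\Big)+M_i(1-M_{i^+})\big(1+v(\delta)\big).\tag{3}$$

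If $h_i([1-\delta,1])=0$, the delay almost surely costs no attestation, and (3) is exact. In particular, it is exact at $\delta=0$. Subtracting (3) from its value at $0$ gives (2). ∎

### 4.3 Equilibrium Analysis

**Theorem 1 (Exact threshold).** *Fix $1\le\mathsf K\le n$ and $q_0,q_1,\omega\in(0,1]$, and let*
$$c^\star=C_\omega(\zeta)=\frac{2\omega^2}{\zeta+\max\{\zeta,\;1-\omega^2/2\}}.$$

*(a) If $c\le c^\star$, then $(0,0)$ is an NE of $\Gamma^{\mathscr L}$ for every pair of unimodal densities with these parameters.*

*(b) If $c>c^\star$ and $v(\delta)=c\delta$, then there is a pair of unimodal densities with exactly these parameters for which $(0,0)$ is not an NE. If $\omega=1$ and $q_0=q_1$, the two densities can be taken equal.*

*Proof Intuition.* Part (a) combines (1) and (2). The two branches of the maximum correspond to two deviations. If $\zeta\le\bar\pi$, the binding deviation is a very short delay in a network with widely spread latencies. If $\zeta>\bar\pi$, it is a delay almost to the deadline, which gives up every contested vote to enlarge the uncontested reward.

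The full proof is in Appendix A.2.

**Theorem 2 (Uniqueness).** *Let $f_0,f_1$ be unimodal. Suppose that*
$$c\le\frac{\omega^2}{\zeta+1/\theta},\qquad\text{or that}\qquad f_0=f_1\ \text{ and }\ c\le\frac1{\zeta+1/(2\theta)} .$$
*Then the point mass at $(0,0)$ is the only CCE of $\Gamma^{\mathscr L}$. In particular, $(0,0)$ is the only NE, pure or mixed.*

*Proof Intuition.* The total reward does not depend on the votes and has a simple formula. A proposer's utility from being prompt can thus be recovered from the loss of its late rival. This shows that, at every profile other than $(0,0)$, the two gains from switching to zero delay have a positive sum.

The full proof is in Appendix A.3.

#### 4.3.1 Homogeneous Setting

**Corollary 1.** *Fix $n$ and $\mathsf K$, and let $v(\delta)=c\delta$. In the baseline setting:*

*(a) $(0,0)$ is an NE for every density if and only if $c\le4$.*

*(b) $(0,0)$ is the unique CCE for every density if and only if $c\le2$.*

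*Proof.* Substitute $\omega=\theta=1$ and $\zeta=0$ in Theorems 1 and 2. For each $c>2$, Appendix B.1 constructs a density with a CCE other than $(0,0)$. ∎

**Practical Parameters.** Take $n=127$ and $\mathsf K=85$, as in [1]. Let the proposers share any unimodal density with on-time probability $q\ge0.85$.

Given $Q$, the sets $A_0,A_1$ are independent, and each contains a given attestor with probability at least $q$. Hence $\theta\ge\mathbb E[\,|A_0\cap A_1|\mid Q]/n\ge0.7225$. Symmetry gives $\xi_i=(1-\theta)/2$, and Hoeffding's inequality gives
$$1-M_i\le e^{-254(0.85-84/127)^2}<1.2\cdot10^{-4}.$$
Thus $\zeta<0.193$. Zero delay is then an NE for $c\le2.88$ and the unique CCE for $c\le1.12$. The whole range $c\le1$ is covered, with uniqueness, even if 15% of prompt deliveries miss the deadline.

#### 4.3.2 Heterogeneous Setting

Setting $\zeta=0$ in Theorem 1 gives the following.

**Corollary 2.** *Fix $n$ and $\mathsf K$, and let $v(\delta)=c\delta$. Then $(0,0)$ is an NE for every pair of unimodal densities on $[0,1]$ with overlap $\omega$ if and only if $c\le4\omega^2/(2-\omega^2)$.*

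For such densities, the range $c\le1$ is safe whenever $\omega^2\ge2/5$. This allows a total variation distance of $0.36$ between the proposers.

Theorem 1 concerns the worst network with given parameters, and a particular network may tolerate more. The next result applies to log-concave densities, which include the Gamma densities of shape $1.5$ and $2$ used in [1].

**Proposition 1.** *Let $f_0,f_1$ be log-concave, and let $J=\int h_0h_1$. Then $(0,0)$ is an NE if, for $i=0,1$,*
$$\frac2c\ \ge\ \max\Big\{\frac{\pi_i+\zeta_i}J,\ \ \frac1{\pi_i}\Big(\zeta_i+\frac{\pi_i+\zeta_i}{e^{J/\pi_i}-1}\Big)\Big\}.$$
*If $q_0=q_1=1$, $\mathsf K<n$ and $v(\delta)=c\delta$, then $(0,0)$ is an NE if and only if $c\le2J/\max\{\pi_0,\pi_1\}$.*

The proof is in Appendix B.2.

## 5 Further Discussion

Geographically clustered attestors can produce latency densities with several modes. A weaker guarantee still holds in that case.

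**Proposition 2 (Arbitrary densities).** *Without any shape assumption, $(0,0)$ is an NE if*
$$c\le\frac{2\omega^2}{4-3\omega^2+4\zeta}.$$
*For identical densities supported in $[0,1]$, this reads $c\le2$, and the constant is optimal for every $n$ and $\mathsf K$.*

*Proof.* Fix $\delta\in(0,1]$. Cut $[0,1]$ into $\lceil1/\delta\rceil\le(1+\delta)/\delta$ intervals of length at most $\delta$. Count only pairs from the common part $\min\{h_0,h_1\}$ that lie in one interval. Cauchy–Schwarz gives $G_i(\delta)\ge\omega^2\delta/(2+2\delta)$. Since $p_i(\delta)\le\bar\pi-G_i(\delta)$,
$$\frac{\delta\,(p_i(\delta)+\zeta_i)}{2G_i(\delta)}\le\frac{(1+\delta)(\bar\pi+\zeta)}{\omega^2}-\frac\delta2\le\frac{4-3\omega^2+4\zeta}{2\omega^2}.$$
The last step holds because the middle expression is nondecreasing in $\delta$. Lemma 3 now gives $L_i(\delta)\ge0$.

For optimality, let the common density be uniform on $\bigcup_{j=0}^{m-1}[j/m,\,j/m+\eta]$, where $0<\eta<1/(2m)$. At $\delta=1/m-\eta$, equality holds in (2), with $G_i=1/(2m)$ and $p_i=(1-1/m)/2$. The delay is profitable when $c(1-m\eta)(1-1/m)>2$. For any $c>2$, this holds for large $m$ and small $\eta$. ∎

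The uniqueness argument also limits delay under learning. Suppose that the same two proposers play repeatedly. Let $\mathrm{Reg}_i$ be the supremum, over fixed delays, of the total gain in $U_i$ that $P_i$ would obtain by using that delay against the rival's actual sequence of delays.

**Proposition 3 (Repeated play).** *In the baseline setting with $c<2$, every finite sequence of profiles satisfies*
$$\sum_t(\delta_0^t+\delta_1^t)\le\frac4{2-c}\,(\mathrm{Reg}_0+\mathrm{Reg}_1).$$

The proof is at the end of Appendix A.3. Under these hypotheses, sublinear regret forces the average delay to zero.

## 6 Related Work

**Timing Games.** Schwarz-Schilling et al. [2] and Öz et al. [3] model and measure the value of proposing late. The closest work is that of Rasheed, Desai and Gujar [1], to whom the mechanism, the game and the first equilibrium theorem are due. Theorem 1(a) contains their theorem, and its proof does not rely on theirs. We know of no later strengthening of their result.

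**Other Timing Incentives.** Alpturer, Babel and Saraf [4] obtain prompt proposals in responsive protocols through timeliness votes and a decreasing block reward. Kelkar, Tas, Bahrani and Roughgarden [5] develop a framework for designing rewards in responsive protocols, including feasibility conditions on the latency distribution. Abraham et al. [6] study a multi-leader protocol in which the leader of the finalized block receives its whole value, and find that leaders still delay in equilibrium. These works analyze different games from the one considered here.

**Contests and Equilibrium Arguments.** Each attestor runs a rank-order tournament with additive noise. The role of $\int h_0h_1$ as the marginal incentive in such a tournament goes back to Lazear and Rosen [7]. Summing deviation inequalities to control every CCE, as we do for Theorem 2, is familiar from smoothness arguments [9].

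**Closeness of Independent Variables.** The counting step in Proposition 2 is a standard Turán-type bound, in the tradition of Katona and of Alon and Yuster [10]; see also Li and Madiman [11]. Lemma 1 is elementary and may be known. We are not aware of an earlier form of inequality (1).

## 7 Conclusion

For unimodal latencies, we determined the exact worst-case rate of MEV growth under which prompt proposal is an equilibrium of 2-Prop, allowing unequal proposers and late deliveries. In the baseline setting, the threshold is $4$ for equilibrium and $2$ for uniqueness among coarse correlated equilibria.

We have shown the bound of Theorem 2 to be sharp only in the baseline setting. The exact threshold for uniqueness among Nash equilibria remains open, as does the case of correlated latencies.

## A Main Proofs

### A.1 Probability Proofs

*Proof of Lemma 2.* Take $i=0$, and write $G=G_0(\delta)$ and $p=p_0(\delta)$. Let $g=\min\{h_0,h_1\}$, which has mass $\omega$.

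Since $h_0(x)h_1(y)\ge g(x)g(y)$, each of the orders $X<X'$ and $X'<X$ has probability at least $\omega^2/2$. This proves $\pi_0\le\bar\pi$. It also proves (1) at $\delta=1$, where $p=0$.

Now let $h_0,h_1$ be unimodal, so that $g$ is unimodal. Put $k=\omega^2/(2-\omega^2)\in(0,1]$. Then $k\bar\pi=\omega^2/2$, and (1) is equivalent to
$$G-k\delta p\ge\frac{\omega^2\delta}2.\tag{4}$$

**Case 1: $\delta\le1/2$.** Define
$$\gamma=\iint_{0<y-x\le\delta}g(x)g(y)\,dx\,dy,\qquad\mu=\min_{0\le x\le1-\delta}g([x,x+\delta]).$$
We claim that
$$\gamma\ge\frac{\omega^2\delta}{1+\delta}\qquad\text{and}\qquad\gamma\ge\mu^2+\delta(\omega-\mu)^2.\tag{5}$$
The first bound is Lemma 1(b). For the second, reflecting $g$ changes neither $\gamma$ nor $\mu$, so by Lemma 1(a) we may assume $\mu=g([1-\delta,1])$. Pairs with $y\ge1-\delta$ contribute $\int_{1-\delta}^1g(y)\,g([y-\delta,y])\,dy\ge\mu^2$, because these windows lie in $[0,1]$. The remaining pairs contribute at least $\delta(\omega-\mu)^2$, by Lemma 1(b) with $\ell=1-\delta$.

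Let $r_j=h_j-g$, and put
$$\rho_0=r_0([0,1-\delta]),\qquad\rho_1=r_1([\delta,1]),\qquad\rho=\rho_0+\rho_1.$$
Each $\rho_j$ is at most $1-\omega$, so $\rho_0\rho_1\le(1-\omega)\rho/2$. Expand $h_0(x)h_1(y)$ in terms of $g,r_0,r_1$, and note that $y-x>\delta$ forces $x\le1-\delta$ and $y\ge\delta$. This gives
$$G\ge\gamma+\mu\rho,\qquad p\le\frac{\omega^2}2-\gamma+\omega\rho+\rho_0\rho_1\le\frac{\omega^2}2-\gamma+\frac{1+\omega}2\rho .$$
Consequently,
$$G-k\delta p\ \ge\ \Phi(\rho):=(1+k\delta)\gamma-\frac{k\delta\omega^2}2+\rho\Big(\mu-k\delta\,\frac{1+\omega}2\Big).$$
The function $\Phi$ is affine and $0\le\rho\le2-2\omega$, so it suffices to check the two endpoints.

By the first bound in (5),
$$\Phi(0)\ge\frac{\omega^2\delta}2\Big(1+\frac{(1-k)(1-\delta)}{1+\delta}\Big)\ge\frac{\omega^2\delta}2 .$$

At the other endpoint, $k\bar\pi=\omega^2/2$ gives
$$\Phi(2-2\omega)=(1+k\delta)\gamma+2(1-\omega)\mu-\frac{\omega^2\delta}2 .$$
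The second bound in (5), Cauchy–Schwarz and $2\delta\omega\le1$ give
$$(1+k\delta)\gamma\ge\big(\sqrt\delta\,(\omega-\mu)+\sqrt{k\delta}\,\mu\big)^2=\delta\big(\omega-(1-\sqrt k)\mu\big)^2\ge\delta\omega^2-(1-\sqrt k)\mu .$$
Since $\omega^2(2-\omega^2)\le1$, we have $\sqrt k\ge\omega^2$, and so $1-\sqrt k\le2(1-\omega)$. Hence $\Phi(2-2\omega)\ge\omega^2\delta/2$, and (4) follows.

**Case 2: $1/2<\delta<1$.** Put $\bar\delta=1-\delta$, $I_L=[0,\bar\delta]$ and $I_R=[\delta,1]$.

On $[\bar\delta,\delta]$, a unimodal density $h$ is at least the smaller of its averages over $I_L$ and $I_R$. Together with Lemma 1(a), this shows that $h(I_R)\le h(I_L)$ implies
$$h(I_R)\le\frac{\bar\delta}\delta\,h([\bar\delta,1])\qquad\text{and}\qquad h([x,x+\delta])\ge h([\bar\delta,1])\quad(x\in I_L).\tag{6}$$
The mirror image of (6) holds when $h(I_L)\le h(I_R)$.

Replacing $(h_0(x),h_1(x))$ by $(h_1(1-x),h_0(1-x))$ preserves $G$, $p$ and $\omega$. Call this operation *reversal*. Define $N(x)=h_1([x,x+\delta])$ and $S(x)=h_1([x+\delta,\infty))$, so that
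$$G-k\delta p=\int_0^1h_0(x)\big(N(x)-k\delta S(x)\big)\,dx.\tag{7}$$

**Case 2a: $h_1(I_R)\le h_1(I_L)$ or $h_0(I_L)\le h_0(I_R)$.** By reversal, assume the first inequality. Let
$$z(x)=N(x)+S(x)=h_1([x,1]),\qquad z_0=h_1([\bar\delta,1]).$$
For $x\in I_L$, (6) gives $N(x)\ge z_0$ and $S(x)\le\bar\delta z_0/\delta$. For $x>\bar\delta$, we have $S(x)=0$. Thus, for every $x\in[0,1]$,
$$N(x)-k\delta S(x)\ge z(x)-(1+\delta)S(x)\ge\psi(z(x)),$$
where
$$\psi(z)=z-(1+\delta)\min\{(z-z_0)_+,\ \bar\delta z_0/\delta\}.$$

The function $\psi$ rises with slope $1$ from $0$ to $z_0$, falls with slope $-\delta$ to the value $\delta z_0$, and then rises with slope $1$. In particular, $\psi\ge0$. For $s>0$, a change of variables on each piece gives
$$\int_0^\infty(s-\psi(z))_+\,dz=\frac{s^2}2+\frac{1+\delta}\delta\int_{\delta z_0}^{z_0}(s-y)_+\,dy .$$
With $y_1=\min\{z_0,s\}$, the last integral is at most
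$$\int_{\delta y_1}^{y_1}(s-y)\,dy=\bar\delta y_1\Big(s-\frac{1+\delta}2y_1\Big)\le\frac{\bar\delta s^2}{2(1+\delta)} .$$
Therefore $\int_0^\infty(s-\psi)_+\le s^2/(2\delta)$.

If $x$ has density $h_1$, then $z(x)$ is uniform on $[0,1]$. Using first $h_0\ge g$ and then $g\le h_1$, we obtain from (7)
$$G-k\delta p\ge\int g\,\psi(z(x))\,dx\ge s\omega-\int h_1\,\big(s-\psi(z(x))\big)_+\,dx\ge s\omega-\frac{s^2}{2\delta}.$$
Taking $s=\delta\omega$ proves (4).

**Case 2b: $h_1(I_L)<h_1(I_R)$ and $h_0(I_R)<h_0(I_L)$.** Let $\nu_1=h_1([0,\delta])$ and $\nu_0=h_0([\bar\delta,1])$. Reversal preserves this case and exchanges $\nu_0$ with $\nu_1$, so assume $\nu_0\le\nu_1$.

By (6) and its mirror image,
$$h_0(I_R)\le\bar\delta\nu_0/\delta,\qquad h_1(I_L)\le\bar\delta\nu_1/\delta,\qquad N\ge\nu_1\ \text{ on }I_L.$$
Hence $\omega\le\nu_1+h_0(I_R)\le\nu_1/\delta$. It follows that $S\le1-\nu_1\le1-\omega/2$. Since $k(2-\omega)\le\omega$, we get $k\delta S\le\delta\omega/2\le\nu_1/2$.

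Put $\alpha=g(I_L)$, so that $\alpha\le\bar\delta\nu_1/\delta$. On $I_L$, we have $N-k\delta S\ge\nu_1/2\ge\delta\alpha/(2\bar\delta)$. On $[\bar\delta,1]$, we have $S=0$ and $N(x)\ge g([x,1])$. By (7), $h_0\ge g$ and Cauchy–Schwarz,
$$G-k\delta p\ge\frac{\delta\alpha^2}{2\bar\delta}+\frac{(\omega-\alpha)^2}2=\frac\delta2\Big(\frac{\alpha^2}{\bar\delta}+\frac{(\omega-\alpha)^2}\delta\Big)\ge\frac{\delta\omega^2}2 .$$
This proves (4) in all cases. ∎

### A.2 Nash Equilibrium

*Proof of Theorem 1(a).* For $0\le p\le\bar\pi$ and $z\ge0$,
$$\frac{p+z}{p+\bar\pi}\le\frac{z+\max\{z,\bar\pi\}}{2\bar\pi}.$$
Indeed, the left side is largest at $p=0$ when $z\ge\bar\pi$, and at $p=\bar\pi$ otherwise. Lemma 2 therefore gives
$$G_i(\delta)\ge\frac{C_\omega(z)\,\delta}2\,\big(p_i(\delta)+z\big)\qquad\text{for all }z\ge0.\tag{8}$$
Take $z=\zeta\ge\zeta_i$. Since $v(\delta)\le C_\omega(\zeta)\delta$, Lemma 3 gives $L_i(\delta)\ge0$ for both proposers and all $\delta$. ∎

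*Proof of Theorem 1(b).* Choose $i$ with $\zeta_i=\zeta$. Given three consecutive intervals $I_1,I_2,I_3$ starting at $0$, define two step densities:

- The *early* density spreads mass $1-\omega$ uniformly on $I_1$ and mass $\omega$ uniformly on $I_2$.
- The *late* density spreads mass $\omega$ uniformly on $I_2$ and mass $1-\omega$ uniformly on $I_3$.

Both are unimodal, and their overlap is $\omega$. We use them as on-time densities, for now placing the remaining mass $1-q_j$ anywhere after time $1$.

*Suppose that $\zeta\le\bar\pi$,* so that $c>2\omega^2/(\bar\pi+\zeta)$. Give the intervals lengths $\eta$, $1-3\eta$ and $\eta$. Let $h_i$ be early and $h_{i^+}$ late. Equality holds in (2) for $\delta\le\eta$. As $\delta\downarrow0$,
$$\frac{G_i(\delta)}\delta\to\int h_0h_1=\frac{\omega^2}{1-3\eta},\qquad p_i(\delta)\to\bar\pi .$$
Choosing first $\eta$ and then $\delta$ small enough gives $L_i(\delta)<0$.

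*Suppose that $\zeta>\bar\pi$,* so that $c>\omega^2/\zeta$. Give each interval length $\eta/3$, where $\eta<1/2$. Let $h_i$ be late and $h_{i^+}$ early. At $\delta=1-\eta$, equality holds in (2), with $G_i=\omega^2/2$ and $p_i=0$. Thus $L_i(\delta)$ has the sign of $\omega^2-c(1-\eta)\zeta$, which is negative for small $\eta$.

It remains to make the full densities unimodal. Fix $\eta$ and $\delta$ as above, and let $0<\varepsilon<\omega$. Build step densities $h_j'$ on the same intervals, with $\omega'=(\omega-\varepsilon)/(1-\varepsilon)$ in place of $\omega$. Set
$$f_j=\begin{cases}q_j\big((1-\varepsilon)h'_j+\varepsilon\big)&\text{on }[0,1],\\ q_j\varepsilon&\text{on }\big(1,\ 1+(1-q_j)/(q_j\varepsilon)\big],\\ 0&\text{afterwards}.\end{cases}$$
These are unimodal densities with on-time probabilities $q_j$ and overlap $(1-\varepsilon)\omega'+\varepsilon=\omega$.

As $\varepsilon\to0$, their on-time densities converge in $L^1$ to the ones used above. Rewards are bounded functions of the $2n$ independent latencies and do not distinguish between latencies greater than $1$. Hence the utilities converge, and $L_i(\delta)<0$ persists for small $\varepsilon$. If $\omega=1$ and $q_0=q_1$, the construction gives $f_0=f_1$. ∎

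### A.3 Uniqueness

*Proof of Theorem 2.* Let $\kappa=1$ under the first hypothesis and $\kappa=1/2$ under the second. In both cases $\kappa/\theta\ge\bar\pi$, so the hypothesis reads $c\le C_\omega(\zeta+\kappa/\theta)$. By Theorem 1, $(0,0)$ is an NE. Inequality (8) with $z=\zeta+\kappa/\theta$, combined with Lemma 3, gives
$$L_i(\delta)\ge\frac{\kappa c}2\,M_0M_1\,\delta.\tag{9}$$

The total utility $W=U_0+U_1$ is the expected value of the confirmed block:
$$W(a,b)=1-(1-M_0(a))(1-M_1(b))+v(a)M_0(a)\Big(1-\frac{M_1(b)}2\Big)+v(b)M_1(b)\Big(1-\frac{M_0(a)}2\Big).$$
Let $\Delta(a,b)=U_0(0,b)+U_1(a,0)-W(a,b)$ be the sum of the two gains from switching to zero delay. Since $U_0(0,b)=W(0,b)-U_1(0,0)+L_1(b)$, and similarly for $U_1(a,0)$,
$$\Delta(a,b)=L_0(a)+L_1(b)+W(a,0)+W(0,b)-W(0,0)-W(a,b).$$
Introduce the nonnegative quantities
$$x=M_0-M_0(a),\qquad y=M_1-M_1(b),\qquad s=M_0(a)\,y,\qquad t=M_1(b)\,x.$$
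They satisfy $s+t\le(M_0(a)+x)(M_1(b)+y)=M_0M_1$. Substituting the formula for $W$ gives
$$\Delta(a,b)=L_0(a)+L_1(b)+xy-\frac{v(a)s+v(b)t}2.\tag{10}$$
By (9), $\Delta(a,b)\ge\frac c2E$, where
$$E=a(\kappa M_0M_1-s)+b(\kappa M_0M_1-t).$$
We show that $E>0$ whenever $(a,b)\ne(0,0)$.

*First hypothesis ($\kappa=1$).* The coefficients of $a$ and $b$ are nonnegative, and their sum is at least $M_0M_1>0$. Thus $E>0$ if $a,b>0$. If $b=0<a$, then $s=0$ and $E=aM_0M_1>0$. The case $a=0<b$ is symmetric.

*Second hypothesis ($\kappa=1/2$).* Write $M=M_0=M_1$, and assume by symmetry that $a\le b$. Then $t\le M_0(a)(M-M_0(a))\le M^2/4$, and
$$E=a(M^2-s-t)+(b-a)\Big(\frac{M^2}2-t\Big).$$
This is positive if $a<b$. If $a=b>0$, then $s=t\le M^2/4$, and it is again positive.

Adding the two inequalities of Definition 1 at $d=0$ shows that every CCE satisfies $\mathbb E\Delta\le0$. Since $\Delta$ vanishes at $(0,0)$ and is positive elsewhere, every CCE is concentrated at $(0,0)$. ∎

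*Proof of Proposition 3.* In the baseline setting, (1) reads $G_i(\delta)\ge\delta\,(p_i(\delta)+\frac12)$. For $c\le2$, Lemma 3 then gives $L_i(\delta)\ge\delta/2$. The inequality $E\ge0$ above, with $\kappa=1/2$ and $M=1$, says that $as+bt\le(a+b)/2$. By (10),
$$\Delta(a,b)\ge\frac{2-c}4\,(a+b).$$
The sum of $\Delta$ over all rounds is at most $\mathrm{Reg}_0+\mathrm{Reg}_1$, which proves the claim. ∎

## B Additional Proofs

### B.1 A Coarse Correlated Equilibrium with Delay

Let $c>2$ and $v(\delta)=c\delta$. Choose $\eta>0$ with $c(1-\eta)\ge2$ and $c\eta\le2$, and let both densities be uniform on $[0,\eta]$. Put $\varepsilon=2/(2+3c)$.

Play $(0,0)$ with probability $1-\varepsilon$, and each of $(1-\eta,1)$ and $(1,1-\eta)$ with probability $\varepsilon/2$. Almost surely, a block published at time $1-\eta$ qualifies and a block published at time $1$ does not. Each proposer therefore earns
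$$\frac{1-\varepsilon}2+\frac\varepsilon2\big(1+c(1-\eta)\big).$$

Consider a fixed delay $d$. Against a prompt rival, (3) and $c/2\le1/\eta$ bound its utility by
$$\tfrac12(1-d/\eta)_+^2\,(1+cd/2)\le\tfrac12(1-d/\eta)_+\le\tfrac12(1-d).$$
Against delay $1$, it earns at most $1+cd$. Against delay $1-\eta$, it earns at most $1+c(d+1-\eta)/2$. The expected gain from deviating is thus at most
$$-\frac{(1-\varepsilon)d}2+\frac\varepsilon2\Big(1-\frac{c(1-\eta)}2+\frac{3cd}2\Big)=\frac\varepsilon2\Big(1-\frac{c(1-\eta)}2\Big)\le0 .$$
Hence the distribution is a CCE. This completes the proof of Corollary 1(b). ∎

### B.2 Log-Concave Densities

*Proof of Proposition 1.* We use two standard consequences of Prékopa's theorem [12]. The difference of independent variables with log-concave densities has a log-concave density, and a log-concave density has a log-concave survival function.

The $h_i$ are log-concave and hence bounded. So $X'-X$ has a continuous density, whose value at $0$ is $J$. Since $\omega>0$, both $J$ and $\pi_i$ are positive. The tangent to $\log p_i$ at $0$ gives
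$$p_i(\delta)\le\pi_ie^{-y},\qquad G_i(\delta)\ge\pi_i(1-e^{-y}),\qquad\text{where }y=J\delta/\pi_i.$$
For $0<\delta\le1$, it follows that
$$\frac{\delta\,(p_i(\delta)+\zeta_i)}{G_i(\delta)}\le\frac1J\Big((\pi_i+\zeta_i)\frac y{e^y-1}+\zeta_iy\Big).$$
The function $y/(e^y-1)$ is convex. The right side is therefore at most the larger of its limit at $y=0$ and its value at $y=J/\pi_i$. These are the two expressions in the proposition, so Lemma 3 gives $L_i(\delta)\ge0$.

Now let $q_0=q_1=1$. Then $\zeta_i=0$, and $e^y-1\ge y$ reduces the condition to $c\le2J/\pi_i$ for $i=0,1$.

For necessity, let $\mathsf K<n$ and $v(\delta)=c\delta$, and let $P_i$ delay by $\delta$ against a prompt rival. The rival reaches all $n$ attestors, so the expected vote share of $P_i$ is $p_i(\delta)$. Block $B_i$ fails to qualify only if at least two deliveries are late. As $h_i$ is bounded, this has probability $O(\delta^2)$. The utility of $P_i$ is therefore
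$$p_i(\delta)\Big(1+\frac{c\delta}2\Big)+O(\delta^2)=\pi_i+\Big(\frac{c\pi_i}2-J\Big)\delta+o(\delta).$$
If $c>2J/\pi_i$, a small delay is profitable. ∎
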